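\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Sa}{\mathcal{S}_\alpha}
\newcommand{\La}{\mathcal{L}_\alpha}
\newcommand{\CKL}{C_{\mathrm{KL}}}
\newcommand{\Cser}{C_{\mathrm{ser}}}
\newcommand{\Cfree}{C_{\mathrm{free}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arccot}{arccot}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{Optimal Expansions for Linear SDEs with Sectorial Drift:\\
When to Rearrange the Karhunen--Lo\`eve Series}
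\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koskela and Relton sample the equation $dX_t=LX_t\,dt+B\,dW_t$ in $\mathbb{R}^n$ by keeping $m$ terms of the Karhunen--Lo\`eve series of $W$. We determine how much can be gained, as $m\to\infty$, by using any other scalar orthonormal series chosen independently of the equation. The mean square error is averaged over $t\in[0,1]$, divided by $n\norm{B}^2$, and maximized over all real $L$ whose numerical range lies in a left sector with vertex $0$ and half-angle $\alpha<\pi/2$. In this sense the Karhunen--Lo\`eve series is asymptotically optimal if and only if $\cos\alpha\ge 2/\pi$. For wider sectors a rearrangement of its terms is strictly better, and rearrangements come arbitrarily close to the optimum. The gain is at most a factor of two, and it tends to two as $\alpha\to\pi/2$. Nonnormal matrices are handled by a sharp inequality, valid for $\pi/6\le\alpha<\pi/2$, that bounds the Frobenius norm of the resolvent on the imaginary axis by the harmonic measures of the eigenvalues.
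\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec.intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Spatial discretizations of linear parabolic equations with additive noise lead to stochastic differential equations (SDEs) of the form
\begin{equation}\label{eq.sde}
 dX_t=LX_t\,dt+B\,dW_t,\qquad 0\le t\le1,
\end{equation}
where $L,B\in\mathbb{R}^{n\times n}$, $W$ is a standard Wiener process, and we take $X_0$ to be deterministic. The matrix $L$ is stiff, and in the presence of advection it is usually not normal. What typically survives mesh refinement is that its numerical range $\mathcal{F}(L)=\{x^*Lx:x\in\mathbb{C}^n,\ \norm{x}=1\}$ stays in a sector
\[
 \Sa=\{0\}\cup\{z\in\mathbb{C}:\abs{\arg(-z)}\le\alpha\},\qquad 0\le\alpha<\pi/2.
\]
We write $\La$ for the set of real square matrices, of any size, with $\mathcal{F}(L)\subset\Sa$.

Every real orthonormal basis $\psi=(\psi_k)_{k\ge1}$ of $L^2(0,1)$ gives a sampling method,
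\begin{equation}\label{eq.method}
 X_t^m=\ee^{tL}X_0+\sum_{k=1}^m\Phi_{k,t}(L)BZ_k,\qquad
 \Phi_{k,t}(z)=\int_0^t\ee^{(t-s)z}\psi_k(s)\dd s,
\end{equation}
where the $Z_k=\int_0^1\psi_k\,dW$ are independent standard normal vectors. Koskela and Relton~\cite{KR} use the Karhunen--Lo\`eve (KL) basis $\psi_k(s)=\sqrt2\cos(\lambda_ks)$, $\lambda_k=(k-\frac12)\pi$, for which $\Phi_{k,t}=\sqrt2\,\varphi^{\cos}_{k,t}$ in their notation. For negative semidefinite $L$ their error bound is~\cite[Thm.~6]{KR}
\begin{equation}\label{eq.KR}
 \E\norm{X_t-X_t^m}^2\le\frac{2}{\pi^2}\,\frac{n\norm{B}^2}{m-1}.
\end{equation}
For $L\in\La$ the estimates in~\cite[Sec.~4.1]{KR} give a bound of the same form, with a constant of order $1/\cos^2\alpha$. The merit of these bounds is that they do not involve $\norm{L}$.

The goal of this work is to find out how far such bounds can be improved, by a better analysis or by a better basis. With the normalization of \eqref{eq.KR}, let
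\[
 E_m(\psi)=\sup_{L\in\La,\;B\ne0}\ \frac{1}{n\norm{B}^2}\int_0^1\E\norm{X_t-X_t^m}^2\dd t .
\]
We compare the KL series, the best single series, and the best basis when it may be chosen anew for each $m$:
\[
 \CKL=\lim_{m\to\infty}mE_m(\mathrm{KL}),\qquad
 \Cser=\inf_\psi\,\limsup_{m\to\infty}mE_m(\psi),\qquad
 \Cfree=\lim_{m\to\infty}m\inf_\psi E_m(\psi).
\]
All three depend on $\alpha$. Throughout, $\arccot$ takes values in $(0,\pi)$.

\begin{thm}\label{thm.main}
Let $0\le\alpha<\pi/2$. The limits above exist, and the following hold.
\begin{enumerate}
\item[(i)] The KL constant is
\[
 \CKL=\frac1{\pi^2}\,\sup_{x>0}\ \frac{x}{2\cos\alpha}\arccot\frac{x-1/x}{2\cos\alpha}.
\]
It equals $1/\pi^2$ if and only if $\alpha\le\pi/6$.
\item[(ii)] $\Cser=\CKL$ if and only if $\cos\alpha\ge2/\pi$. For every $\alpha$, the infimum defining $\Cser$ is unchanged when $\psi$ is restricted to rearrangements of the KL basis.
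\item[(iii)] $\Cfree=\CKL$ if and only if $\alpha\le\alpha_0$, where $\alpha_0\approx47.3^\circ$ is defined in section~\ref{sec.free}. For comparison, $\arccos(2/\pi)\approx50.5^\circ$.
\item[(iv)] We have $\frac12\CKL\le\Cfree\le\Cser\le\CKL$, and as $\alpha\to\pi/2$,
\[
 \CKL\sim\frac1{2\pi\cos\alpha},\qquad \Cfree\sim\Cser\sim\frac1{4\pi\cos\alpha}.
\]
\end{enumerate}
\end{thm}

The better methods can be very simple. Summing the KL series in the order $1,3,2,5,7,4,\dots$ multiplies the error constant by a factor that tends to $3/4$ as $\alpha\to\pi/2$. We also show that $\Cser$ does not change when the average over $t$ is replaced by the maximum. Hence a change of series can bring the asymptotic constant in \eqref{eq.KR} arbitrarily close to $1/\pi^2$, and not below it.

Since $X_t^m=\E(X_t\mid Z_1,\dots,Z_m)$, our lower bounds apply to every approximation of $X_t$ computed from $Z_1,\dots,Z_m$, $L$, $B$ and $X_0$. For the same reason the mean square error equals $\E\norm{X_t}^2-\E\norm{X_t^m}^2$, so the results also cover the weak error of~\cite[Thm.~8]{KR}.

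For $L=0$ the optimality of the KL series is classical~\cite{Ritter}. For a fixed scalar SDE, Hofmann, M\"uller-Gronbach and Ritter found the asymptotically minimal errors of methods based on point values~\cite{HMR1} and on linear functionals~\cite{HMR2} of $W$. Polynomial expansions that are optimal in a weighted norm are studied in~\cite{FLO}. In these works the process is fixed as $m$ grows. In our problem the worst matrices for $\alpha>\pi/6$ have norm of order $m$ and resonate with the omitted frequencies, and this is what produces the critical angles.

The main difficulty is nonnormality. General bounds for functions of a matrix in terms of its numerical range~\cite{CD,CP} lose a constant factor, so they cannot locate a critical angle. We prove instead a Frobenius norm bound for the resolvent with constant one (Theorem~\ref{thm.resolvent}), which to our knowledge is new.

Section~\ref{sec.det} contains this matrix inequality. In section~\ref{sec.noise} we reduce the choice of a basis to the choice of a function of one variable, and in section~\ref{sec.analysis} we analyze that problem and prove Theorem~\ref{thm.main}. Section~\ref{sec.uniform} treats the maximum over $t$, and section~\ref{sec.concl} concludes. Two proofs are given in the appendix. We write $c=\cos\alpha$, and $\norm{\cdot}_F$ for the Frobenius norm.

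%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Deterministic estimates for sectorial matrices}
\label{sec.det}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\mathcal{F}(L)\subset\Sa$, and put $R(\omega)=(\ii\omega I-L)^{-1}$ for real $\omega\ne0$. We will use the standard bounds
\begin{equation}\label{eq.standard}
 \norm{R(\omega)}\le\frac1{c\abs{\omega}},\qquad \norm{\ee^{tL}}\le1,\qquad \norm{L\ee^{tL}}\le\frac1{ct}\quad(t>0).
\end{equation}
The first holds because $\ii\omega$ has distance $c\abs{\omega}$ from $\Sa$. The others follow from $\norm{\ee^{zL}}\le1$ for $\abs{\arg z}\le\pi/2-\alpha$, and from Cauchy's estimate on the disc with centre $t$ and radius $ct$.

\subsection{A trace inequality}

A sector is the intersection of two half-planes. The trace lets us use both constraints at once. Write $\langle X,Y\rangle=\tr(XY^*)$ and
\[
 \mathcal{D}(F)=\langle L^2F,F\rangle+\langle F,L^2F\rangle-2\cos(2\alpha)\,\langle LF,LF\rangle .
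\]

\begin{lem}\label{lem.trace}
If $\mathcal{F}(L)\subset\Sa$ and $F$ commutes with $L$, then $\mathcal{D}(F)\ge0$.
\end{lem}
\begin{proof}
The Hermitian matrices
\[
 P=\ii(\ee^{\ii\alpha}L-\ee^{-\ii\alpha}L^*),\qquad Q=-\ii(\ee^{-\ii\alpha}L-\ee^{\ii\alpha}L^*)
\]
are positive semidefinite because $\mathcal{F}(L)\subset\Sa$. Hence
\[
 0\le\tr(PFQF^*)=\tr(LFLF^*)+\tr(L^*FL^*F^*)-\ee^{2\ii\alpha}\tr(LFL^*F^*)-\ee^{-2\ii\alpha}\tr(L^*FLF^*).
\]
Since $LF=FL$, the first two traces on the right are $\langle L^2F,F\rangle$ and $\langle F,L^2F\rangle$, and the last two both equal $\langle LF,LF\rangle$.
\end{proof}

\subsection{Bound for the resolvent}

For $\alpha>0$ and $z\in\Sa$, let $\sigma_z$ be the harmonic measure of the sector at $z$. It is a probability measure on $\partial\Sa$, and it is the point mass at $z$ when $z\in\partial\Sa$. The power map with exponent $\beta=\pi/(2\alpha)>1$ takes the sector to a half-plane, which gives two familiar facts. First, $\abs{w}$ and $1/\abs{w}$ are $\sigma_z$-integrable for $z\ne0$, since for interior $z$ the density is $O(\abs{w}^{\beta-1})$ at $0$ and $O(\abs{w}^{-\beta-1})$ at infinity. Second, the Poisson formula $g(z)=\int g\dd\sigma_z$ holds for every $g$ that is harmonic inside the sector, continuous on its closure, and $O(1+\abs{z})$. The same facts hold for the opposite sector $-\Sa$.

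\begin{thm}\label{thm.resolvent}
Let $\pi/6\le\alpha<\pi/2$, and let $L\in\mathbb{C}^{n\times n}$ satisfy $\mathcal{F}(L)\subset\Sa$. Let $z_1,\dots,z_n$ be its eigenvalues, with multiplicity. Then for every real $\omega\ne0$,
\begin{equation}\label{eq.resolvent}
 \norm{(\ii\omega I-L)^{-1}}_F^2\le\sum_{j=1}^n\int_{\partial\Sa}\frac{\dd\sigma_{z_j}(z)}{\abs{\ii\omega-z}^2}.
\end{equation}
Equality holds when $L$ is normal with spectrum in $\partial\Sa$.
\end{thm}
\begin{proof}
The last statement is clear. Both sides of \eqref{eq.resolvent} are continuous in $L$, so after replacing $L$ by $L-\veps I$ we may assume that $L$ is invertible. Its spectrum is then disjoint from $-\Sa$. Put $\zeta=\ii\omega$, $Y_a=(L-aI)^{-1}$ and
\[
 q(a,b)=a^2+b^2-2\cos(2\alpha)\,ab=(a-\ee^{2\ii\alpha}b)(a-\ee^{-2\ii\alpha}b).
\]
Then $q(\zeta,\bar\zeta)=-4c^2\omega^2$, and $q(w,\bar w)=0$ for $w$ on the boundary of $\Sa$ or of $-\Sa$.

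For $w\in\partial(-\Sa)$ let $F_w=Y_\zeta-Y_w$. We have
\[
 LF_w=\zeta Y_\zeta-wY_w,\qquad L^2F_w=\zeta^2Y_\zeta-w^2Y_w+(\zeta-w)I .
\]
When these are substituted in $\mathcal{D}(F_w)$, the product $\langle Y_a,Y_b\rangle$, for $a,b\in\{\zeta,w\}$, has coefficient $q(a,\bar b)$ if $a=b$ and $-q(a,\bar b)$ otherwise. Therefore
\begin{equation}\label{eq.D}
 \mathcal{D}(F_w)=-4c^2\omega^2\norm{Y_\zeta}_F^2-2\re\big[q(w,\bar\zeta)\langle Y_w,Y_\zeta\rangle\big]
 +2\re\big[(\bar\zeta-\bar w)\tr F_w\big].
\end{equation}

We remove the middle term by averaging over $w$. The function $w\mapsto q(w,\bar\zeta)\langle Y_w,Y_\zeta\rangle$ is holomorphic near $-\Sa$ and is $O(1+\abs{w})$. It vanishes at
\[
 w_0=\ee^{\pm2\ii\alpha}\bar\zeta=\abs{\omega}\,\ee^{\pm\ii(2\alpha-\pi/2)},
\]
where the sign is that of $\omega$. The hypothesis on $\alpha$ gives $\abs{2\alpha-\pi/2}\le\alpha$, so $w_0\in-\Sa$. Let $\sigma$ be the harmonic measure of $-\Sa$ at $w_0$. By the Poisson formula the middle term of \eqref{eq.D} has $\sigma$-integral zero. The last term depends only on the eigenvalues, and we obtain
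\begin{equation}\label{eq.identity}
 4c^2\omega^2\norm{Y_\zeta}_F^2+\int\mathcal{D}(F_w)\dd\sigma(w)=\sum_{j=1}^nh(z_j),\qquad
 h(z)=2\re\int\frac{\abs{\zeta-w}^2\dd\sigma(w)}{(z-\zeta)(z-w)} .
\end{equation}

It remains to identify $h$. For $z\in\Sa$ and $w\in-\Sa$ we have $\abs{z-\zeta}\ge c\abs{\omega}$ and $\abs{z-w}\ge\re w\ge c\abs{w}$. The integrand is thus dominated by a multiple of $\abs{w}+1/\abs{w}$. Hence $h$ is bounded and continuous on $\Sa$, and harmonic inside. Now apply \eqref{eq.identity} to a $1\times1$ matrix $z\in\partial\Sa\setminus\{0\}$. In that case $\mathcal{D}(F_w)=q(z,\bar z)\abs{F_w}^2=0$, so $h(z)=4c^2\omega^2/\abs{z-\zeta}^2$. By the Poisson formula, $\sum_jh(z_j)$ is $4c^2\omega^2$ times the right side of \eqref{eq.resolvent}. The claim now follows from \eqref{eq.identity} and Lemma~\ref{lem.trace}.
\end{proof}

\textbf{Example.} The resolvent cannot in general be replaced by another analytic function. Let $\alpha=\pi/6$ and $L=-\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, whose numerical range is the disc with centre $-1$ and radius $1/2$. The function $g(z)=(z^3+1)/(z^3-1)$ is bounded and analytic on $\Sa$ and has modulus one on the boundary. Yet $\norm{g(L)}_F^2=9/4>2$.

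\medskip
For real matrices the extremal cases are the damped rotations
\[
 L_r=-r\begin{bmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{bmatrix}\in\La,\qquad r\ge0.
\]
For $L=L_r$ and $\omega>0$, the quantity $\frac12\norm{R(\omega)}_F^2$ equals
\begin{equation}\label{eq.fr}
 f_r(\omega)=\frac12\sum_{\pm}\frac1{\abs{\ii\omega+r\ee^{\pm\ii\alpha}}^2}
 =\frac{r^2+\omega^2}{r^4+2r^2\omega^2\cos2\alpha+\omega^4}.
\end{equation}
Note that $f_{\theta r}(\theta\omega)=\theta^{-2}f_r(\omega)$ for $\theta>0$, and that $f_r(\omega)\le(c\omega)^{-2}$.

\begin{cor}\label{cor.mixture}
Let $\pi/6\le\alpha<\pi/2$, and let $L\in\La$ be $n\times n$. There is a probability measure $\nu$ on $[0,\infty)$ such that
\[
 \frac1n\norm{R(\omega)}_F^2\le\int f_r(\omega)\dd\nu(r)\qquad\text{for all }\omega>0.
\]
\end{cor}
\begin{proof}
Since $L$ is real, $\norm{R(-\omega)}_F=\norm{R(\omega)}_F$. Average \eqref{eq.resolvent} over $\pm\omega$, and let $\nu$ be the image of $\frac1n\sum_j\sigma_{z_j}$ under $z\mapsto\abs{z}$.
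\end{proof}

The measure $\nu$ does not depend on $\omega$, so this bound can be summed over any set of omitted frequencies.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation of the noise by a general expansion}
\label{sec.noise}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now return to \eqref{eq.sde}. The It\^o isometry and Parseval's identity give
\begin{equation}\label{eq.error}
 \E\norm{X_t-X_t^m}^2=\sum_{k>m}\norm{\Phi_{k,t}(L)B}_F^2 .
\end{equation}
We may therefore take $B=I$ in the definition of $E_m$. Then \eqref{eq.error} is the squared $L^2$ distance of the kernel $s\mapsto\ee^{(t-s)L}\one_{s\le t}$ from the matrix functions with entries in the span of $\psi_1,\dots,\psi_m$.

For large $m$, what matters is the proportion $p(u)$ of the frequencies near $\pi mu$ that the method retains.

\begin{defn}
A \emph{profile} is a measurable function $p:(0,\infty)\to[0,1]$ with $\int_0^\infty p\le1$. Its \emph{value} is
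\[
 V(p)=\sup_{r>0}\int_0^\infty(1-p(u))f_r(u)\dd u .
\]
We write $\mathcal{P}$ for the set of profiles, $\mathcal{P}^\downarrow$ for the nonincreasing ones, and $p_{\mathrm{KL}}=\one_{(0,1]}$.
\end{defn}

\subsection{A lower bound for every basis}

The next lemma combines Bessel's inequality with Plancherel's identity, as in the eigenvalue bound of Li and Yau~\cite{LY}. Let $\hat\psi_k(\omega)=\int_0^1\psi_k(s)\ee^{-\ii\omega s}\dd s$ and $b_m=\sum_{k\le m}\abs{\hat\psi_k}^2$. The function $b_m$ is even, and these two facts give
\begin{equation}\label{eq.bm}
 0\le b_m\le b_{m+1}\le1,\qquad\int_0^\infty b_m(\omega)\dd\omega=\pi m .
\end{equation}
For real $\tau\ge1$, the function $P_\tau(u)=b_{\lfloor\tau\rfloor}(\pi\tau u)$ is therefore a profile.

\begin{lem}\label{lem.lower}
For every basis $\psi$, every $\tau\ge1$ and every $r>0$,
\[
 \pi^2\tau E_{\lfloor\tau\rfloor}(\psi)\ge\int_0^\infty(1-P_\tau(u))f_r(u)\dd u-\frac1{4c^2r^2\tau}.
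\]
\end{lem}
\begin{proof}
Let $m=\lfloor\tau\rfloor$ and $\rho=\pi\tau r$. The matrix $L_\rho$ is normal, with eigenvalues $z=-\rho\ee^{\ii\alpha}$ and $\bar z$. Hence
\[
 E_m(\psi)\ge\int_0^1\!\!\int_0^t\ee^{-2c\rho(t-s)}\dd s\dd t-\sum_{k\le m}\int_0^1\abs{\Phi_{k,t}(z)}^2\dd t .
\]
The double integral is at least $\frac1{2c\rho}-\frac1{4c^2\rho^2}$, and $\frac1{2c\rho}=\frac1\pi\int_0^\infty f_\rho$. In the sum, extend each $\psi_k$ by zero and enlarge the range of $t$ to the real line. By Plancherel's identity the sum is at most
\[
 \frac1{2\pi}\int_{-\infty}^\infty\frac{b_m(\omega)}{\abs{\ii\omega-z}^2}\dd\omega=\frac1\pi\int_0^\infty b_m(\omega)f_\rho(\omega)\dd\omega .
\]
Substituting $\omega=\pi\tau u$ gives the claim.
\end{proof}

\subsection{Selections and rearrangements of the KL terms}

For the upper bounds we only use terms of the KL series. Each omitted term contributes the following amount to the error.

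\begin{lem}\label{lem.term}
For $L\in\La$ of size $n$,
\[
 \frac2n\int_0^1\norm{\varphi^{\cos}_{k,t}(L)}_F^2\dd t=\frac1n\norm{R(\lambda_k)}_F^2+O(k^{-5/2}),
\]
where the implied constant depends only on $\alpha$.
\end{lem}
\begin{proof}
Write $\lambda=\lambda_k$ and $R=R(\lambda)$. With real parts and conjugates taken entrywise,
\[
 \varphi^{\cos}_{k,t}(L)=\int_0^t\ee^{(t-s)L}\cos(\lambda s)\dd s=\re(\ee^{\ii\lambda t}R)-(\re R)\,\ee^{tL}.
\]
For the first term, \eqref{eq.standard} gives
\[
 \frac2n\int_0^1\norm{\re(\ee^{\ii\lambda t}R)}_F^2\dd t
 =\frac1n\norm{R}_F^2+\frac1n\re\Big[\tr(R^TR)\int_0^1\ee^{2\ii\lambda t}\dd t\Big]
 =\frac1n\norm{R}_F^2+O(\lambda^{-3}),
\]
and this is $O(\lambda^{-2})$. For the second term, $\re R=-R\bar RL$, so
\[
 \norm{(\re R)\,\ee^{tL}}\le\frac1{c\lambda}\min\Big\{1,\frac1{c^2\lambda t}\Big\}.
\]
Thus $\frac1n\int_0^1\norm{(\re R)\ee^{tL}}_F^2\dd t=O(\lambda^{-3})$. By the Cauchy--Schwarz inequality the cross term is $O(\lambda^{-5/2})$.
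\end{proof}

\begin{defn}\label{def.speeds}
Let $u_1,\dots,u_\ell$ be positive numbers with mean $1$. The \emph{rearrangement with speeds} $u_1,\dots,u_\ell$ gives each index $k\equiv j\pmod\ell$ the key $k/u_j$, and lists the KL terms by increasing key, with ties broken arbitrarily. Its profile is $p=\frac1\ell\sum_j\one_{(0,u_j]}$.
\end{defn}

The two lemmas and Corollary~\ref{cor.mixture} lead to matching upper and lower bounds. The passage to the limit is carried out in the appendix.

\begin{thm}\label{thm.limit}
Let $\pi/6\le\alpha<\pi/2$. Then the limits defining $\CKL$ and $\Cfree$ exist, and
\[
 \pi^2\CKL=V(p_{\mathrm{KL}}),\qquad \pi^2\Cser=\inf_{p\in\mathcal{P}^\downarrow}V(p),\qquad \pi^2\Cfree=\inf_{p\in\mathcal{P}}V(p).
\]
A rearrangement as in Definition~\ref{def.speeds}, with profile $p$, satisfies $\pi^2mE_m\to V(p)$. The infimum of these limits is $\pi^2\Cser$.
\end{thm}

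%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal profiles and their analysis}
\label{sec.analysis}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section we prove Theorem~\ref{thm.main}. Let $f=f_1$ and
\[
 G(x)=\int_x^\infty f(v)\dd v=\frac1{2c}\arccot\frac{x-1/x}{2c},\qquad H(x)=xG(x),\qquad H^*=\sup_{x>0}H(x).
\]
The formula for $G$ is checked by differentiation. We have $G(0)=2G(1)=\pi/(2c)$, and $H(x)\to1$ as $x\to\infty$. Since
\begin{equation}\label{eq.tail}
 \int_y^\infty f_{1/x}(u)\dd u=xG(xy),
\end{equation}
we have $V(p_{\mathrm{KL}})=H^*$.

\subsection{The constant of the KL series}

Suppose that $\alpha\le\pi/6$. Then $2\cos2\alpha\ge1$, so $x^2f(x)\le1$ and $H^*=1$. The classes $\La$ increase with $\alpha$, so Theorem~\ref{thm.limit} for the angle $\pi/6$ gives $\limsup mE_m(\mathrm{KL})\le1/\pi^2$. On the other hand, the choice $L=0$ and the optimality of the KL expansion of Brownian motion~\cite{Ritter} give
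\[
 E_m(\psi)\ge\sum_{k>m}\lambda_k^{-2}\sim\frac1{\pi^2m}
\]
for every $\psi$. So all three constants equal $1/\pi^2$, and Theorem~\ref{thm.main} holds in this range.

For the rest of the section let $\alpha>\pi/6$, and put $\kappa=1-2\cos2\alpha=3-4c^2\in(0,3)$. Differentiating \eqref{eq.fr} shows that, for $x>0$,
\begin{equation}\label{eq.signs}
 \operatorname{sign}f'(x)=\operatorname{sign}(\kappa-2x^2-x^4),\qquad
 \operatorname{sign}\,(x^2f)'(x)=\operatorname{sign}(1+2x^2-\kappa x^4).
\end{equation}
Thus $f$ increases from $f(0)=1$ to a maximum at some $x_0<1$, and then decreases.

Next, $H'=G-xf$ and $H''=-(x^2f)'/x$. By \eqref{eq.signs}, $H'$ first decreases from $\pi/(2c)$ and then increases to $0$. It therefore has exactly one zero $x_*$. The function $H$ increases strictly on $(0,x_*)$ and decreases strictly to $1$ on $(x_*,\infty)$, and
\begin{equation}\label{eq.xstar}
 H^*=H(x_*)>1,\qquad G(x_*)=x_*f(x_*).
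\end{equation}
With Theorem~\ref{thm.limit} this proves part (i).

Because the maximum of $H$ is unique, a first order test shows when $p_{\mathrm{KL}}$ can be improved.

\begin{lem}\label{lem.perturb}
Let $\alpha>\pi/6$. For small $\veps\ge0$ let $p_\veps$ be profiles that equal $1$ on a fixed interval $(0,a)$, with $p_0=p_{\mathrm{KL}}$ and $p_\veps\to p_0$ in $L^1$. Suppose that $\Psi(\veps,x)=\int_0^\infty(1-p_\veps)f_{1/x}$ is continuously differentiable and that $\partial_\veps\Psi(0,x_*)<0$. Then $V(p_\veps)<H^*$ for small $\veps>0$.
\end{lem}
\begin{proof}
There are $\eta>0$ and a neighbourhood of $x_*$ on which $\Psi(\veps,x)\le H(x)-\eta\veps$ for small $\veps$. Outside that neighbourhood the supremum of $H$ is less than $H^*$. Finally, $\abs{\Psi(\veps,x)-H(x)}\le(ca)^{-2}\norm{p_\veps-p_0}_{L^1}$ for all $x$.
\end{proof}

\subsection{The critical angle for a single series}

We have $H'(1)=\frac{\pi}{4c}-\frac1{2c^2}$, and $G$ is strictly decreasing with $G(0)=2G(1)$. Hence
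\begin{equation}\label{eq.equiv}
 c\ge\frac2\pi\iff x_*\ge1\iff G(0)\ge2G(x_*).
\end{equation}
By \eqref{eq.xstar}, the tangent to $G$ at $x_*$ is $T(x)=G(x_*)(2-x/x_*)$. The last condition in \eqref{eq.equiv} says that $G(0)\ge T(0)$.

Suppose that $c\ge2/\pi$. The function $G$ is concave on $[0,x_0]$ and convex on $[x_0,\infty)$, and $x_*\ge1>x_0$. So $G\ge T$ on $[x_0,\infty)$. On $[0,x_0]$ the difference $G-T$ is concave and is nonnegative at both ends. Thus $G\ge T$ everywhere. Any $p\in\mathcal{P}^\downarrow$ agrees almost everywhere with $\mathbb{P}(U>u)$ for a random variable $U\ge0$ with $\E U\le1$. By \eqref{eq.tail},
\[
 V(p)\ge x_*\,\E G(x_*U)\ge x_*G(x_*)(2-\E U)\ge H^* .
\]
Hence $\Cser=\CKL$.

Suppose that $c<2/\pi$. By \eqref{eq.equiv} there is $a\in(0,1)$ with $G(ax_*)<(2-a)G(x_*)$. Put $v_\veps=(1-\veps a)/(1-\veps)$ and
\[
 p_\veps=\veps\one_{(0,a]}+(1-\veps)\one_{(0,v_\veps]}\in\mathcal{P}^\downarrow .
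\]
Then $\Psi(\veps,x)=\veps xG(ax)+(1-\veps)xG(v_\veps x)$, and \eqref{eq.xstar} gives
\[
 \partial_\veps\Psi(0,x_*)=x_*\big[G(ax_*)-G(x_*)-(1-a)x_*f(x_*)\big]=x_*\big[G(ax_*)-(2-a)G(x_*)\big]<0 .
\]
Lemma~\ref{lem.perturb} shows that $\Cser<\CKL$. With Theorem~\ref{thm.limit} this proves part (ii). For $\veps=1/\ell$ with $\ell$ large, the better method simply delays every $\ell$th term of the KL series.

\subsection{Bases that depend on the number of terms}
\label{sec.free}

By \eqref{eq.fr}, $f>1$ on $(0,\sqrt\kappa)$ and $f<1$ on $(\sqrt\kappa,\infty)$.

Suppose that $x_*\ge\sqrt\kappa$. Then $f\ge f(x_*)$ on $(0,x_*)$ and $f\le f(x_*)$ on $(x_*,\infty)$. With $g=f_{1/x_*}$, every $p\in\mathcal{P}$ therefore satisfies
\[
 V(p)-H^*\ge\int_0^\infty(p_{\mathrm{KL}}-p)\,g\ge g(1)\int_0^\infty(p_{\mathrm{KL}}-p)\ge0 .
\]

Suppose that $x_*<\sqrt\kappa$. Then $f(x_*)>f(0)$, so there are $0<a<b<1$ with $f(x_*u)<f(x_*)$ for $u\in[a,b]$. The profiles $p_\veps=\one_{(0,1+\veps(b-a)]}-\veps\one_{[a,b]}$ satisfy
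\[
 \partial_\veps\Psi(0,x_*)=x_*^2\int_a^b\big(f(x_*u)-f(x_*)\big)\dd u<0,
\]
and Lemma~\ref{lem.perturb} applies.

It follows that $\Cfree=\CKL$ if and only if $H'(\sqrt\kappa)\ge0$. With $w=2c\sqrt\kappa=\sqrt{\kappa(3-\kappa)}$, let
\[
 \Delta(\kappa)=2c\,H'(\sqrt\kappa)=\arccot\frac{\kappa-1}{w}-w .
\]
Using $(\kappa-1)^2+w^2=\kappa+1$, we find
\[
 \Delta'(\kappa)=\frac{\kappa^2-\kappa-3}{(\kappa+1)w},\qquad\Delta(0+)=\pi,\qquad\Delta(3-)=0 .
\]
So $\Delta$ decreases from $\pi$ and then increases to $0$. It has exactly one zero $\kappa_0$ in $(0,3)$, and it is nonnegative precisely on $(0,\kappa_0]$. We define $\alpha_0$ by $1-2\cos2\alpha_0=\kappa_0$, which proves part (iii). Numerically $\kappa_0\approx1.161$ and $\alpha_0\approx47.3^\circ$.

\subsection{The factor of two}

Let $p\in\mathcal{P}$ have finite value $V$, which is necessarily positive, and fix $y>0$. For every $r>0$,
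\[
 rV\ge r\int_{ry}^\infty(1-p(u))f_r(u)\dd u=G(y)-\int_y^\infty p(rv)f(v)\dd v .
\]
Integrate over $0<r<G(y)/V$, and use $\int_0^\infty p(rv)\dd r\le1/v$. This gives
\[
 \frac{G(y)^2}{2V}\le\int_y^\infty\frac{f(v)}{v}\dd v\le\frac{G(y)}{y},
\]
that is, $V\ge H(y)/2$. Hence $\Cfree\ge\frac12\CKL$. The other two inequalities in part (iv) follow from the definitions.

To see that the factor two is approached, take the speeds $u_j=2j/(\ell+1)$, $1\le j\le\ell$, and call the profile $p^{(\ell)}$. By \eqref{eq.tail},
\[
 V(p^{(\ell)})=\sup_{x>0}\ \frac x\ell\sum_{j=1}^\ell G(xu_j).
\]
Fix $\eta>0$. We have $G\le\pi/(2c)$ everywhere. For $y\ge1+\eta$, the inequality $\arccot t\le1/t$ for $t>0$ gives $G(y)\le(1+1/\eta)/y$. At most $(1+\eta)(\ell+1)/(2x)$ indices $j$ satisfy $xu_j<1+\eta$. Therefore
\[
 V(p^{(\ell)})\le\frac{\pi}{2c}\,(1+\eta)\,\frac{\ell+1}{2\ell}+\frac{1+1/\eta}{u_1}.
\]
Conversely, for fixed $x<1/u_\ell=(\ell+1)/(2\ell)$, each $cG(xu_j)$ tends to $\pi/2$ as $c\to0$. We conclude that
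\begin{equation}\label{eq.ell}
 \lim_{\alpha\to\pi/2}c\,V(p^{(\ell)})=\frac\pi2\cdot\frac{\ell+1}{2\ell}.
\end{equation}
The case $\ell=1$ gives $\CKL\sim1/(2\pi c)$. Letting $\ell\to\infty$ gives $\limsup c\,\Cser\le1/(4\pi)$. Together with $\frac12\CKL\le\Cfree\le\Cser$, this proves part (iv) and completes the proof of Theorem~\ref{thm.main}. \qed

\medskip
\textbf{Example.} Give the odd indices speed $4/3$ and the even indices speed $2/3$. The resulting order is
\[
 1,\ 3,\ 2,\ 5,\ 7,\ 4,\ 9,\ 11,\ 6,\ \dots,
\]
and the profile is $p^{(2)}$. By \eqref{eq.ell}, the ratio of its error constant to $\CKL$ tends to $3/4$ as $\alpha\to\pi/2$. A sample still takes $m$ products with trigonometric $\varphi$ functions. In the augmented matrix of~\cite[Thm.~10]{KR}, only the list of frequencies changes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Error bounds that are uniform in time}
\label{sec.uniform}
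%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The bound \eqref{eq.KR} concerns each fixed $t$. Let $E_m^\infty(\psi)$ be defined like $E_m(\psi)$, with the maximum over $t\in[0,1]$ in place of the integral. For a given basis the two quantities can differ. For the KL basis with $L=0$ and $B=I$, the error at $t=1$ is $2n\sum_{k>m}\lambda_k^{-2}\sim2n/(\pi^2m)$, so the constant in \eqref{eq.KR} cannot be lowered for that basis. The optimal constant, however, is the same for both criteria. The proof is in the appendix.

\begin{thm}\label{thm.uniform}
For $0\le\alpha<\pi/2$,
\[
 \inf_\psi\,\limsup_{m\to\infty}mE_m^\infty(\psi)=\Cser .
\]
In particular, the infimum is $1/\pi^2$ for negative semidefinite matrices, and more generally for $\alpha\le\pi/6$.
\end{thm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
\label{sec.concl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have found the exact asymptotic constant of the time-averaged KL error for sectorial matrices with vertex $0$, in the normalization of~\cite{KR}. It is independent of the angle up to $\pi/6$, and for wide sectors it grows like $1/\cos\alpha$. No other series has a smaller constant when $\cos\alpha\ge2/\pi$. Beyond that angle it pays to reorder the terms, by a factor of at most two. By Theorem~\ref{thm.resolvent}, nonnormal matrices of any size are asymptotically no worse than $2\times2$ damped rotations.

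Beyond the critical angles we know $\Cser$ and $\Cfree$ through the variational formulas of Theorem~\ref{thm.limit}, but not in closed form. We have also not treated the normalization by $\norm{B}_F^2$, to which the trace argument does not apply.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{proof}[Proof of Theorem~\ref{thm.limit}]
\emph{Step 1: lower bounds.}
The set $\mathcal{P}$ is sequentially compact in the weak-$*$ topology of $L^\infty(0,\infty)$, and $f_r\in L^1(0,\infty)$ for $r>0$.

Let $\psi^{(m)}$ be any sequence of bases. Pass to a subsequence along which $mE_m(\psi^{(m)})$ tends to its lower limit and the associated profiles $P_m$ converge to some $p\in\mathcal{P}$. Lemma~\ref{lem.lower} with $\tau=m$, applied for each fixed $r$, shows that this lower limit is at least $V(p)/\pi^2$. Thus
\[
 \liminf_{m\to\infty}\ \pi^2m\inf_\psi E_m(\psi)\ge\inf_{\mathcal{P}}V .
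\]

Now let $\psi$ be a single basis. We average its profiles on a logarithmic scale:
\[
 \bar P_N(u)=\frac1{\log N}\int_1^NP_\tau(u)\,\frac{\dd\tau}{\tau}.
\]
Let $p\in\mathcal{P}$ be a weak-$*$ limit of $\bar P_N$ along a sequence $N\to\infty$. Averaging Lemma~\ref{lem.lower} in the same way gives $\limsup\pi^2mE_m(\psi)\ge V(p)$. For $\theta>1$, the monotonicity in \eqref{eq.bm} gives $P_\tau(\theta u)\le P_{\theta\tau}(u)$, so
\[
 \bar P_N(\theta u)\le\bar P_N(u)+\frac{\log\theta}{\log N}.
\]
Hence $p(\theta u)\le p(u)$ for almost every $u$, for each $\theta>1$. So $p$ has a nonincreasing version, and $\pi^2\Cser\ge\inf_{\mathcal{P}^\downarrow}V$.

\emph{Step 2: the error of a selection of KL terms.}
Let $p\in\mathcal{P}$, and let $J_m$ be sets of $m$ positive integers with the following properties:
\begin{enumerate}
\item[(a)] for some $a>0$ and all large $m$, the set $J_m$ contains every $k\le am$;
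\item[(b)] $\frac1m\#\{k\in J_m:k\le um\}\to\int_0^up$ for every $u>0$.
\end{enumerate}
Then $p=1$ almost everywhere on $(0,a)$. We claim that for $\theta\in\{0,\frac12\}$,
\begin{equation}\label{eq.riemann}
 \sup_{r\ge0}\ \frac1m\sum_{k\notin J_m}f_r\Big(\frac{k-\theta}{m}\Big)\longrightarrow V(p).
\end{equation}
Indeed, by (b) the measures $\frac1m\sum_{k\notin J_m}\delta_{(k-\theta)/m}$ converge weakly to $(1-p(u))\dd u$ on bounded intervals. By (a) they vanish on $(0,a/2)$ for large $m$. The function $s\mapsto\ee^{2s}f(\ee^s)$ is continuous and has finite limits at $\pm\infty$, so it is uniformly continuous. As $u^2f_r(u)=(u/r)^2f(u/r)$ for $r>0$ and $f_0(u)=u^{-2}$, the family $(f_r)_{r\ge0}$ is bounded and equicontinuous on each interval $[a/2,\Lambda]$. The integrals over such an interval therefore converge uniformly in $r$. The part beyond $\Lambda$ is $O(1/\Lambda)$ uniformly in $r$ and $m$, because $f_r(u)\le(cu)^{-2}$. Finally, allowing $r=0$ in the definition of $V(p)$ does not change it, by dominated convergence. This proves \eqref{eq.riemann}.

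Let $E(J_m)$ be the worst-case error $E_m$ of the method that keeps the KL terms with $k\in J_m$. By \eqref{eq.error}, Lemma~\ref{lem.term} and (a),
\[
 E(J_m)=\sup_{L\in\La}\ \frac1n\sum_{k\notin J_m}\norm{R(\lambda_k)}_F^2+O(m^{-3/2}).
\]
By Corollary~\ref{cor.mixture} the supremum is at most $\sup_{r\ge0}\sum_{k\notin J_m}f_r(\lambda_k)$, and the matrices $L_r$ show that the two are equal. The homogeneity of $f_r$ and \eqref{eq.riemann} now give
\begin{equation}\label{eq.selection}
 \pi^2mE(J_m)\longrightarrow V(p).
\end{equation}
The choice $J_m=\{1,\dots,m\}$ gives $\pi^2\CKL=V(p_{\mathrm{KL}})$.

For a rearrangement with speeds $u_1,\dots,u_\ell$, the number of indices with key at most $\tau$ is $\tau+O(1)$. So the set $J_m$ of the first $m$ indices contains all those with key at most $m-C$ and none with key above $m+C$, where $C$ depends only on the speeds. This gives (a), and
\[
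 \#\{k\in J_m:k\le um\}=\frac m\ell\sum_{j=1}^\ell\min\{u,u_j\}+O(1),
\]
which is (b). Thus \eqref{eq.selection} holds for the rearrangement.

\emph{Step 3: approximation of a general profile.}
We use the formula defining $V$ also for functions whose integral exceeds one. Let $p\in\mathcal{P}$ and $0<\delta<1$. Let $p_1$ equal $1$ on $(0,\delta]$, $p$ on $(\delta,1/\delta]$, and $0$ beyond. Choose an integer $\ell\ge\delta^{-2}$ and put $p_2=\lceil\ell p_1\rceil/\ell$. Then
\[
 V(p_2)\le V(p_1)\le V(p)+\delta/c^2,\qquad \delta\le M:=\int_0^\infty p_2\le1+2\delta .
\]
The profile $\tilde p(u)=p_2(Mu)$ has integral $1$ and bounded support, and it equals $1$ near $0$. By homogeneity,
\[
 V(\tilde p)=MV(p_2)\le(1+2\delta)\big(V(p)+\delta/c^2\big).
\]

If $p$ is nonincreasing, then so is $\tilde p$, and its values are multiples of $1/\ell$. It is then, almost everywhere, the profile of a rearrangement as in Definition~\ref{def.speeds}. For general $p$, the sets
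\[
 J_m=\Big\{k\ge1:\ \Big\lfloor m\int_0^{k/m}\tilde p\Big\rfloor>\Big\lfloor m\int_0^{(k-1)/m}\tilde p\Big\rfloor\Big\}
\]
have $m$ elements and satisfy (a) and (b) for $\tilde p$. In both cases \eqref{eq.selection} applies. Letting $\delta\to0$ gives upper bounds that match Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.uniform}]
The lower bound holds because $E_m^\infty\ge E_m$. For the upper bound we may assume that $\alpha\ge\pi/6$, since $\La$ increases with $\alpha$ and $\Cser$ is constant on $[0,\pi/6]$.

Fix speeds with profile $p$, and let $J_m$ be the set of the first $m$ indices in the corresponding order. Fix $\delta>0$ and put $\omega_k=2\pi k/(1+\delta)$. List the constant function, followed by the pairs $\cos(\omega_ks),\sin(\omega_ks)$ with $k$ running in the rearranged order. These functions form an orthogonal basis of $L^2(-\delta,1)$. Their restrictions to $[0,1]$ are linearly independent and have dense span. Let $\psi$ be the basis of $L^2(0,1)$ obtained from the restrictions by the Gram--Schmidt process.

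Let $L\in\La$ and $t\in[0,1]$. Extend the kernel to $[-\delta,1]$ by
\[
 K_t(s)=\min\{1,1+s/\delta\}\,\ee^{(t-s)L}\,\one_{s\le t}.
\]
With $A=L-\ii\omega I$, integration by parts gives
\[
 \int_{-\delta}^1K_t(s)\,\ee^{-\ii\omega(t-s)}\dd s=R(\omega)\Big[I-\frac1\delta R(\omega)\big(\ee^{tA}-\ee^{(t+\delta)A}\big)\Big].
\]
By \eqref{eq.standard}, the matrix in square brackets has norm at most $1+2/(c\delta\abs{\omega})$.

Consider the Fourier sum of $K_t$ on $[-\delta,1]$ with frequencies $0$ and $\pm\omega_k$, $k\in J_m$. Its restriction to $[0,1]$ has entries in the span of $\psi_1,\dots,\psi_{2m+1}$. By the description of \eqref{eq.error} as a distance, and by Parseval's identity, for $B=I$ we get
\[
 \E\norm{X_t-X_t^{2m+1}}^2\le\frac2{1+\delta}\sum_{k\notin J_m}\norm{R(\omega_k)}_F^2\Big(1+\frac2{c\delta\omega_k}\Big)^2 .
\]
The right side does not depend on $t$. All omitted indices exceed a fixed positive multiple of $m$, so the last factor is $1+O(1/m)$. Corollary~\ref{cor.mixture} and \eqref{eq.riemann} with $\theta=0$ then give
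\[
 E^\infty_{2m+1}(\psi)\le(1+o(1))\,\frac2{1+\delta}\Big(\frac{1+\delta}{2\pi m}\Big)^2mV(p)
 =(1+o(1))\,\frac{(1+\delta)V(p)}{2m\,\pi^2}.
\]
Since $E_m^\infty(\psi)$ is nonincreasing in $m$, it follows that $\limsup mE_m^\infty(\psi)\le(1+\delta)V(p)/\pi^2$. Taking the infimum over $\delta$ and over the speeds, and using Theorem~\ref{thm.limit}, completes the proof.
\end{proof}

\end{document}
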